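# A short proof of consistency for the empirical checkerboard Bernstein copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical checkerboard Bernstein copula of Ghosh and Lu is a smooth estimator of a multivariate copula whose polynomial degrees receive a prior depending on the sample size. Its uniform error, averaged over this prior, converges to zero almost surely. The original proof passes through two auxiliary Bernstein polynomials and a uniform law of the iterated logarithm for the empirical copula. In this note, we derive the theorem from one elementary inequality and the strong law of large numbers for Bernoulli trials. The proof is self-contained, covers every dimension and every copula, and uses neither quantile functions nor any result on empirical processes. The same inequality gives a rate of convergence, which we show cannot be improved in general.

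## 1. Introduction

A copula describes the dependence among several random variables separately from their marginal behavior. If a random vector $(X_1,\ldots,X_d)$, $d\ge2$, has cumulative distribution function (CDF) $F$ with continuous marginals $F_1,\ldots,F_d$, then its copula $C$ is the CDF of $(F_1(X_1),\ldots,F_d(X_d))$, a vector with uniform components. See, e.g., Sklar [15] and Nelsen [12].

The classical nonparametric estimator of $C$ is the empirical copula of Deheuvels [3], which Sancetta and Satchell [13] smooth with Bernstein polynomials. Segers et al. [14] show that the result is a copula only for special degrees. Ghosh and Lu [6] (see also [11]) remove this restriction by smoothing the empirical checkerboard copula instead, obtaining the *empirical checkerboard Bernstein copula* (ECBC). Their main theorem is its consistency under a hierarchical prior on the degrees.

However, their proof takes its main probabilistic step from a uniform law of the iterated logarithm for the empirical copula, given in Janssen et al. [9]. Choudhury et al. [2] also rely on the theory of the empirical copula process to prove consistency of checkerboard smoothers. Hofert and Pang [8, Proposition 4.5] give a consistency result for a general class of smoothed empirical copulas.

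The purpose of this note is to prove the theorem of Ghosh and Lu without first establishing, or quoting, the consistency of any other copula estimator. The ingredients are classical, and only their arrangement is claimed here:

- Identity (6) below is Sklar's representation of an empirical CDF; see Deheuvels [3] and Genest et al. [5].
- Convergence of copulas is deduced from convergence of joint distributions in Lindner and Szimayer [10]; see also Faugeras [4].
- The reduction to a finite grid is familiar from proofs of the Glivenko–Cantelli theorem.
- The binomial representation and its variance estimate go back to Bernstein [1], and are applied to copulas in [14, Lemma 3.2].

The remainder of the note is arranged as follows. Section 2 gives the model, the theorem and its complete proof, and Section 2.1 adds the rate of convergence. Section 3 compares the argument with earlier ones, and Section 4 concludes.

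## 2. Consistency in the Empirical Bayes Copula Model

Let $(X_{i1},\ldots,X_{id})$, $i\ge1$, be i.i.d. with continuous marginals $F_1,\ldots,F_d$ and copula $C$. With probability one there are no ties in any coordinate, and we work on this event. Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$. The empirical checkerboard copula is

$$
C_n^{\#}(\mathbf u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\min\bigl(\max(nu_j-R_{ij}+1,0),1\bigr),\qquad \mathbf u\in[0,1]^d. \tag{1}
$$

This is the CDF of the distribution that spreads mass $1/n$ uniformly over each cube $\prod_j((R_{ij}-1)/n,\,R_{ij}/n]$. The ranks in each coordinate are a permutation of $1,\ldots,n$, so the marginals are uniform and $C_n^{\#}$ is a copula.

For positive integers $m=(m_1,\ldots,m_d)$, the ECBC is

$$
C^{\#}_{m,n}(\mathbf u)=\sum_{k_1=0}^{m_1}\cdots\sum_{k_d=0}^{m_d}C_n^{\#}\Bigl(\frac{k_1}{m_1},\ldots,\frac{k_d}{m_d}\Bigr)\prod_{j=1}^d\binom{m_j}{k_j}u_j^{k_j}(1-u_j)^{m_j-k_j}=E_W\,C_n^{\#}(\mathbf W), \tag{2}
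$$

where the variables $m_jW_j\sim \mathrm{Binomial}(m_j,u_j)$ are independent and $E_W$ averages over $\mathbf W$ alone. The prior of [6] is

$$
m_j\mid\alpha_j\stackrel{ind}{\sim}\mathrm{Poisson}(n^{\alpha_j})+1,\qquad \alpha_j\stackrel{iid}{\sim}\mathrm{Unif}\bigl(\tfrac13,\tfrac23\bigr),\qquad j\in\{1,\ldots,d\}. \tag{3}
$$

We write $E$ for expectation under (3) with the data held fixed, $\|\cdot\|$ for the supremum norm on $[0,1]^d$, and $|\mathbf u|=\sum_j|u_j|$. The following is Theorem 1 of [6], with no regularity condition beyond continuity of the marginals.

**Theorem 1** (Ghosh and Lu). *Under the prior (3),*

$$
E\,\|C^{\#}_{m,n}-C\|\ \longrightarrow\ 0\qquad\text{almost surely as } n\to\infty. \tag{4}
$$

**Proof:** Every copula $D$ satisfies

$$
|D(\mathbf u)-D(\mathbf v)|\le|\mathbf u-\mathbf v|. \tag{5}
$$

Indeed, if $\mathbf V\sim D$, the events $\{\mathbf V\le\mathbf u\}$ and $\{\mathbf V\le\mathbf v\}$ can differ only when some uniform variable $V_j$ falls between $u_j$ and $v_j$.

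Let $G_n$ be the empirical CDF of the vectors $(F_1(X_{i1}),\ldots,F_d(X_{id}))$, $i\le n$, which are i.i.d. with CDF $C$. For $\mathbf a\in[0,1]^d$, define $\hat{\mathbf a}$ by $\hat a_j=G_n(1,\ldots,1,a_j,1,\ldots,1)$. Since $F_j$ is nondecreasing, the $n\hat a_j$ observations with $F_j(X_{ij})\le a_j$ are exactly those with $R_{ij}\le n\hat a_j$. At $\mathbf u=\hat{\mathbf a}$, the $(i,j)$ factor in (1) is therefore the indicator of $F_j(X_{ij})\le a_j$, so

$$
C_n^{\#}(\hat{\mathbf a})=G_n(\mathbf a). \tag{6}
$$

Fix an integer $K\ge1$, and let $\Delta_{n,K}$ be the maximum of $|G_n-C|$ over the finite grid $\{0,1/K,\ldots,1\}^d$. Given $\mathbf u$, choose a grid point $\mathbf a$ with $|\mathbf u-\mathbf a|\le d/(2K)$. Each $(1,\ldots,1,a_j,1,\ldots,1)$ is also a grid point, at which $C$ equals $a_j$, so $|\hat{\mathbf a}-\mathbf a|\le d\Delta_{n,K}$. By (5) and (6), for every $\mathbf w\in[0,1]^d$,

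$$
\begin{aligned}
|C_n^{\#}(\mathbf w)-C(\mathbf u)|&\le|\mathbf w-\hat{\mathbf a}|+|G_n(\mathbf a)-C(\mathbf a)|+|\mathbf a-\mathbf u|\\
&\le|\mathbf w-\mathbf u|+(d+1)\Delta_{n,K}+\frac dK .
\end{aligned}
$$

Put $\mathbf w=\mathbf W$ and average as in (2). Since $E_W|W_j-u_j|\le\sqrt{\operatorname{Var}W_j}\le1/(2\sqrt{m_j})$ for every $\mathbf u$, we obtain

$$
\|C^{\#}_{m,n}-C\|\le\sum_{j=1}^d\frac1{2\sqrt{m_j}}+(d+1)\Delta_{n,K}+\frac dK. \tag{7}
$$

Given $\alpha_j$, the variable $m_j-1$ has mean and variance $\lambda=n^{\alpha_j}\ge n^{1/3}$. By Chebyshev's inequality, $m_j\le\lambda/2$ has conditional probability at most $4/\lambda$. Hence

$$
E(m_j^{-1/2}\mid\alpha_j)\le\sqrt{2/\lambda}+4/\lambda\le6n^{-\alpha_j/2}\le 6n^{-1/6}. \tag{8}
$$

Finally, at each grid point $G_n(\mathbf a)$ is an average of i.i.d. Bernoulli variables with mean $C(\mathbf a)$. By the strong law of large numbers, with probability one $\Delta_{n,K}\to0$ for each of the countably many $K$. On this event, (7) and (8) give $\limsup_nE\|C^{\#}_{m,n}-C\|\le d/K$ for every $K$, which proves (4). $\square$

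### 2.1. Rate of Convergence

The next result is not needed for Theorem 1. It shows that dropping the law of the iterated logarithm costs nothing in the order of the bound on the prior-averaged error. For $n\ge2$, let

$$
r_n=E\,n^{-\alpha_1/2}=3\int_{1/3}^{2/3}n^{-\alpha/2}\,d\alpha=\frac{6\,(n^{-1/6}-n^{-1/3})}{\ln n}.
$$

**Proposition 1.** *For every copula $C$, almost surely,*

$$
E\,\|C^{\#}_{m,n}-C\|\le3d\,r_n+O\bigl(\sqrt{(\ln n)/n}\bigr)=O\bigl(n^{-1/6}/\ln n\bigr).
$$

*For $C(\mathbf u)=\min_ju_j$, the left side is almost surely at least $r_n/10$ for all $n\ge2$.*

**Proof:** Hoeffding's inequality [7] states that an average of $n$ i.i.d. Bernoulli variables differs from its mean by more than $t>0$ with probability at most $2e^{-2nt^2}$. Thus

$$
\Pr(\Delta_{n,n}>t)\le2(n+1)^de^{-2nt^2}.
$$

For $t^2=(d+2)\ln(n+1)/(2n)$, the right side is $2(n+1)^{-2}$. The Borel–Cantelli lemma then gives $\Delta_{n,n}=O(\sqrt{(\ln n)/n})$ almost surely. The upper bound follows from (8) and from (7) with $K=n$.

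For the lower bound, take $\mathbf u=(\frac12,\frac12,1,\ldots,1)$ and $Z=W_1-\frac12$. Since $C_n^{\#}(\mathbf w)\le\min(w_1,w_2)$,

$$
C(\mathbf u)-C^{\#}_{m,n}(\mathbf u)\ge\tfrac12-E_W\min(W_1,W_2)=\tfrac12E_W|W_1-W_2|\ge\tfrac12E_W|Z|,
$$

where the last step is Jensen's inequality given $W_1$. As $2m_1Z$ is a sum of $m_1$ independent symmetric signs, $E_WZ^2=1/(4m_1)$ and $E_WZ^4\le3(E_WZ^2)^2$. Hölder's inequality $E_WZ^2\le(E_W|Z|)^{2/3}(E_WZ^4)^{1/3}$ now yields $E_W|Z|\ge(12m_1)^{-1/2}$. By Jensen's inequality again,

$$
E(m_1^{-1/2}\mid\alpha_1)\ge(1+n^{\alpha_1})^{-1/2}\ge(2n^{\alpha_1})^{-1/2}.
$$

Combining these bounds gives $E\|C^{\#}_{m,n}-C\|\ge r_n/\sqrt{96}\ge r_n/10$. $\square$

## 3. Comparison with the Earlier Proofs

Write $B_m$ for the Bernstein operator and $C_n$ for the empirical copula. The proof in [6] bounds the three successive differences in the chain

$$
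B_m(C_n^{\#}),\qquad B_m(C_n),\qquad B_m(C),\qquad C .
$$

It quotes four results to do so:

1. a comparison of $C_n^{\#}$ with $C_n$;
2. a comparison of the rank and quantile versions of $C_n$;
3. the uniform law of the iterated logarithm for the quantile version;
4. an approximation bound for $B_m(C)$.

The third carries the difficulty, since it must control a supremum over the cube together with the estimation of the marginals. One could replace it by the strong uniform consistency of $C_n$ from [3]. However, that leaves the same two tasks inside a citation. They are usually handled by the multivariate Glivenko–Cantelli theorem and the convergence of empirical quantiles.

In Section 2, none of $C_n$, $B_m(C_n)$ and $B_m(C)$ appears. The first three quoted results are not needed, and only the binomial variance estimate remains from the fourth. The saving comes from using the Lipschitz property (5) of $C_n^{\#}$ itself, which is lost on passing to the step function $C_n$. The Bernstein smoothing, the rounding to a grid and the estimation of the marginals then become three small displacements of the argument,

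$$
\mathbf W\ \to\ \mathbf u\ \to\ \mathbf a\ \to\ \hat{\mathbf a},
$$

and one application of (5) covers all three. At the last point, $C_n^{\#}$ is exactly an average of i.i.d. indicators.

## 4. Concluding Remarks

We have reduced the consistency of the ECBC to inequality (7), which holds for every sample without ties and for all degrees at once. The prior enters only through the condition $E\,m_j^{-1/2}\to0$. Theorem 1 therefore holds for any priors under which each degree tends to infinity in probability, including the equal-degree prior also considered in [6]. With the ergodic theorem in place of the strong law, its proof also covers stationary ergodic observations with continuous marginals and almost surely no ties.

Inequality (7) further gives $\|C^{\#}_{\hat m,n}-C\|\to0$ almost surely for any data-dependent degrees with $\min_j\hat m_j\to\infty$ almost surely. Whether the posterior modes used in [6] have this property is a separate question, which is not part of their theorem and is not addressed here.
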